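# When Exponential Random Graphs Bound Their Own Sensitivity: Private Estimation without Asymptotic Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exponential random graph models (ERGMs) are hard to fit under differential privacy because one edge can change their sufficient statistics enormously. We show that, for a large class of models, this sensitivity is irrelevant when the network is drawn from the model. The class allows arbitrary monotone terms whose coefficients share a known sign, or one completely arbitrary term of known sign. These coefficients must be bounded away from zero, and the other terms must have bounded sensitivity and $O(\log n)$ coefficients. For a fixed number of terms, we release the statistics under pure $\epsilon$-edge privacy with error $O(\log n/\epsilon)$, assuming nothing about degrees, mixing or phase.

Suppose also that $\epsilon$ is fixed, the statistics are polynomially bounded, and some non-private estimator has error $o(\log^{-3/2}n)$ over a convex parameter set. Then the release is asymptotically lossless: it yields a private synthetic graph whose law is within $o(1)$ of the true law in total variation. The general mechanism takes exponential time, but for alternating statistics and monotone subgraph counts we implement it by linear programming. Neither the logarithm nor the common sign can be removed in general.

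**Keywords:** Differential privacy; Exponential random graph model; Lipschitz extension

## 1. INTRODUCTION

ERGMs are a standard tool for explaining how a social network was formed. The networks of greatest interest, such as sexual contacts or financial ties, often cannot be shared. An analyst therefore needs to know how much of an ERGM analysis survives when the network is seen only through a private mechanism.

Lu and Miklau [15] proposed a two-step procedure: perturb the sufficient statistics, then estimate from the perturbed values. They focused on the alternating statistics of Snijders et al. [22], two of which have global sensitivity of order $n$. Their chain mechanism scales its noise to a private bound on the local sensitivity. Its claim of pure privacy was erroneous, and their revised paper substitutes an $(\epsilon,\delta)$-private mechanism. Their evidence about parameter accuracy is experimental.

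To our knowledge, the underlying question has remained open: can an ERGM with highly sensitive terms be fitted privately as well as it can be fitted in the clear? Existing perturbation methods for such terms are accurate when degrees or shared partner counts are small. An ERGM need not produce such graphs, and its typical graphs are often not understood at all.

We obtain the sensitivity bound from the likelihood instead. A sample from *any* distribution on graphs is nearly a local maximum of that distribution: with high probability, no $k$ edits raise its log-probability by more than $3k\log n$. In an ERGM, the log-probability is a linear combination of the statistics to be released. If the sensitive terms cannot cancel each other, each is therefore $O(\log n)$-Lipschitz on one set of graphs that is typical for all parameters at once.

We call a model *coherent* if its sensitive terms are all monotone, or there is only one, and their coefficients have a common known sign. The rates below assume a fixed number of terms, sensitive coefficients bounded away from zero, and other terms with bounded sensitivity and $O(\log n)$ coefficients. This includes all three models fitted in [15], once the sign of the triangle or twopath coefficient is specified. Privacy holds on every input. Accuracy is for graphs drawn from the model.

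### Contributions

- We release the statistics of every coherent model with pure edge privacy and Laplace noise of scale $O(\log n/\epsilon)$ (Section 3). If degrees are at most $D$ with high probability, node privacy costs a further factor $O(D)$.
- We make the release polynomial-time for alternating statistics and subgraph counts (Section 3). This avoids smooth sensitivity, which [15] shows is NP-hard to compute for alternating triangles and twopaths.
- We prove that the edge-private release loses nothing asymptotically, for fixed $\epsilon$ and polynomially bounded statistics, whenever some estimator has error $o(\log^{-3/2}n)$ over the convex parameter set (Section 4). Every estimator, test and confidence region can then be reproduced privately. Both estimation procedures of [15] are justified, with no central limit theorem required.
- We locate the limits of these results (Section 5). Two monotone terms of opposite sign can make private estimation impossible. For alternating triangles and twopaths together, with fixed coefficients and dyadic covariates allowed, the worst-case release error is $O(\log n/\epsilon)$ if $\theta_U(\theta_T+\theta_U)>0$, and of order $n$ otherwise.

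## 2. BACKGROUND

### 2.1 Exponential random graph model

A graph $x$ on $n\ge3$ nodes is a subset of the $N=\binom n2$ pairs, identified with its indicator vector. Let $d(x,y)=|x\triangle y|$. For a pair $e\notin x$, put $\Delta_eh(x)=h(x\cup\{e\})-h(x)$. A statistic is *monotone* if all these changes are nonnegative.

Given terms $f=(f_1,\dots,f_q)$, the model is
$$p(x|\theta)=\exp\big(\theta\cdot f(x)-\psi(\theta)\big),\qquad\theta\in\Theta,$$
where $\Theta$ is public, compact and convex. Both $f$ and $\Theta$ may depend on $n$. We observe one graph $X\sim p(\cdot|\theta)$ and write $\ell_x(\theta)=\log p(x|\theta)$, which is concave in $\theta$.

**Alternating statistics.** Fix a rational $\lambda\ge1$. Put $\beta=1-1/\lambda$ and $g(c)=\lambda(1-\beta^c)$, with $0^0=1$. Then $g(c+1)-g(c)=\beta^c$. Let $E$ be the number of edges, $d_i$ the degrees, and $C_{ij}$ the number of shared partners of $i$ and $j$. The alternating star, triangle and twopath statistics are
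$$S=2\lambda E-\lambda\sum_ig(d_i),\qquad T=\sum_{i<j}x_{ij}\,g(C_{ij}),\qquad U=\sum_{i<j}g(C_{ij}).$$
A *dyadic covariate* term is a linear function of $x$ with public weights. Subgraph counts always count copies that need not be induced, so they are monotone.

### 2.2 Differential privacy

Graphs are *edge neighbors* if they differ in one pair. They are *node neighbors* if they differ only in pairs containing one node. A mechanism is $\epsilon$-private if the probability of each output event changes by at most a factor $e^\epsilon$ between neighbors. Edge neighbors are meant unless we say otherwise.

The global sensitivity $\mathsf{GS}_h$ is the largest change of $h$ between neighbors. Adding $Lap(\mathsf{GS}_h/\epsilon)$ noise to $h$ is $\epsilon$-private. Privacy parameters add under composition and are unaffected by post-processing [6]. We have $\mathsf{GS}_E=1$ and $\mathsf{GS}_S\le2\lambda$, while $T$ and $U$ have sensitivity of order $n$.

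## 3. PERTURBING MODEL STATISTICS

We first identify the typical graphs, then build the mechanism, and then make it efficient. Longer proofs are in the Appendix.

### 3.1 Stable graphs

Put $L=3\log n$. Call $x$ *stable* for a distribution $p$ if
$$p(y)\le e^{L\,d(x,y)}p(x)\qquad\text{for every graph }y.$$

**Lemma 3.1.** *For every distribution $p$ on graphs, a sample from $p$ is stable with probability at least $1-1/n$.*

*Proof.* If $x$ is unstable, then $p(x)<p(y)e^{-Ld(x,y)}$ for some $y\ne x$. So the unstable graphs have total probability at most
$$\sum_yp(y)\sum_{x\ne y}e^{-Ld(x,y)}=(1+n^{-3})^N-1\le e^{1/(2n)}-1\le 1/n.\qquad\square$$

Let $\mathcal G$ be the set of graphs that are stable for at least one $\theta\in\Theta$. This set does not depend on the data. We next give three conditions under which a term is Lipschitz on $\mathcal G$.

**Definition 3.2.** A number $K_i>0$ is *admissible* for $f_i$ if one of the following holds. Here $\sigma\in\{+1,-1\}$, $a>0$ and $b\ge0$ are public.

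- **(S1)** $\mathsf{GS}_{f_i}\le K_i$.
- **(S2)** $K_i\ge(L+b)/a$, and for all $\theta\in\Theta$, all $x$ and all $e\notin x$,
$$a\,|\Delta_ef_i(x)|\le\sigma\,\theta\cdot\Delta_ef(x)+b.$$
- **(S3)** $K_i\ge(L+b)/a$, and every $\theta\in\Theta$ satisfies $\sigma\theta_i\ge a$ and $\sum_{j\ne i}|\theta_j|\mathsf{GS}_{f_j}\le b$.

The quantity $\theta\cdot\Delta_ef(x)$ is the conditional log-odds of the edge $e$. Condition (S2) says that these log-odds are bounded on *one side*, even after $\theta_i$ is moved by $\pm a$. They may be arbitrarily large on the other side.

**Definition 3.3.** The model is *$(a,b)$-coherent* if its terms split into *background* and *sensitive* terms such that:

1. the background terms satisfy $\sum_j|\theta_j|\mathsf{GS}_{f_j}\le b$ on $\Theta$;
2. for one sign $\sigma$, every sensitive term has $\sigma\theta_i\ge a$ on $\Theta$;
3. the sensitive terms are all monotone, or there is only one.

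In such a model, $(L+b)/a$ is admissible for each sensitive term. Monotone terms satisfy (S2), because they all contribute to $\sigma\theta\cdot\Delta_ef$ with the same sign. A single term satisfies (S3). The background terms use (S1). Taking $b=O(\log n)$ leaves room for the edge coefficient $-\log n$ of a sparse model.

Define the upward and downward *slopes* of a statistic by
$$\mathsf{SL}^+_h(x)=\max_{y\supsetneq x}\frac{|h(y)-h(x)|}{d(x,y)},\qquad\mathsf{SL}^-_h(x)=\max_{y\subsetneq x}\frac{|h(y)-h(x)|}{d(x,y)},$$
where an empty maximum is zero. A slope can be far below the local sensitivity. On the complete bipartite graph $K_{2,n-2}$, one new edge raises $T$ by more than $2(n-2)$, but $\mathsf{SL}^-_T=0$.

**Lemma 3.4.** *If $K_i$ is admissible, then $|f_i(x)-f_i(y)|\le K_i\,d(x,y)$ for all $x,y\in\mathcal G$. Under (S2), every $x\in\mathcal G$ also has $\mathsf{SL}^\sigma_{f_i}(x)\le K_i$.*

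*Proof.* Case (S1) is immediate.

Assume (S2), and let $x$ be stable for $\theta$. Take $z\supseteq x$ if $\sigma=+1$, and $z\subseteq x$ if $\sigma=-1$. Sum (S2) along a shortest path between $x$ and $z$, then apply stability:
$$a|f_i(z)-f_i(x)|\le\theta\cdot\big(f(z)-f(x)\big)+b\,d(x,z)\le(L+b)\,d(x,z).$$
This is the slope bound. For $x,y\in\mathcal G$, apply it at both graphs with $z=x\cup y$ or $z=x\cap y$, according to $\sigma$. The claim follows because $d(x,z)+d(z,y)=d(x,y)$.

Assume (S3), and let $x$ be stable for $\theta$. Then $\theta_i(f_i(y)-f_i(x))\le(L+b)d(x,y)$, so $\sigma(f_i(y)-f_i(x))\le K_id(x,y)$. Now exchange $x$ and $y$, using a parameter for which $y$ is stable. $\square$

### 3.2 The mechanism

We extend each term from $\mathcal G$ by McShane's formula [18] and add Laplace noise.

> **Algorithm 1** Release of model statistics
>
> **Require:** graph $x$, admissible $K_1,\dots,K_q$, and $\epsilon$
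> 1. For each $i$, set $F_i(x)=\min_{y\in\mathcal G}\{f_i(y)+K_i\,d(x,y)\}$.
> 2. Draw independent $\xi_i\sim Lap(qK_i/\epsilon)$.
> 3. **return** $\tilde y=F(x)+\xi$.

**Theorem 3.5.** *Algorithm 1 is $\epsilon$-edge private. For every $\theta\in\Theta$, with probability at least $1-1/n$ its output on $X\sim p(\cdot|\theta)$ is exactly $f(X)+\xi$.*

*Suppose in addition that, for every $\theta\in\Theta$, the maximum degree is at most $D$ with probability at least $1-1/n$. Then the same holds for node privacy, with $2DK_i$ in place of $K_i$ and failure probability $2/n$.*

*Proof.* Each $F_i$ is a minimum of functions of sensitivity at most $K_i$, which gives privacy. By Lemma 3.4, $F_i=f_i$ on $\mathcal G$. By Lemma 3.1, $X\in\mathcal G$ with probability at least $1-1/n$.

For node privacy, restrict $\mathcal G$ to graphs of maximum degree at most $D$, and use node distance in Step 1. Two such graphs at node distance $k$ differ in at most $2Dk$ pairs, so the same argument applies. $\square$

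### 3.3 Alternating k-triangle and k-twopath

A model containing just one of $T$ and $U$ is coherent once the sign of its coefficient is known. When both occur, we can allow more than a common sign. The reason is that
$$V=U-T+\lambda E$$
is also monotone. A pair contributes $g(C_{ij})\le\lambda$ to $V$ when it is absent, and $\lambda$ when it is present.

**Lemma 3.6.** *Suppose the terms other than $T$ and $U$ satisfy $\sum_j|\theta_j|\mathsf{GS}_{f_j}\le b$. Suppose also that $\sigma\theta_U\ge a$ and $\sigma(\theta_T+\theta_U)\ge a$ on $\Theta$. Then both $T$ and $U$ satisfy (S2), with $b'=b+\lambda\max_\Theta|\theta_U|$ in place of $b$.*

*Proof.* We have $\theta_TT+\theta_UU=(\theta_T+\theta_U)T+\theta_UV-\lambda\theta_UE$. Hence $\sigma\theta\cdot\Delta_ef+b'\ge a(\Delta_eT+\Delta_eV)$. The sum $\Delta_eT+\Delta_eV=\Delta_eU+\lambda$ dominates both $\Delta_eT$ and $\Delta_eU$. $\square$

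Step 1 of Algorithm 1 searches an exponentially large set. However, any low-sensitivity function that equals $f_i$ on graphs of small slope serves equally well. Linear programs provide such functions.

**Theorem 3.7.** *Let $h$ be $T$, $U$, or the count of a fixed subgraph with $w$ edges. Given a rational $K>0$, put $K'=3K+\lambda$ for $T$ and $U$, and $K'=wK$ for a subgraph count. For each sign $\sigma$ there is a polynomial-time computable function $F^\sigma$ such that*

1. *$\mathsf{GS}_{F^\sigma}\le K'$;*
2. *$F^\sigma(x)=h(x)$ whenever $\mathsf{SL}^\sigma_h(x)\le K$;*
3. *$F^-\le h\le F^+$ on all graphs.*

*For every $D$ there is also a polynomial-time version with node sensitivity at most $DK'$. It satisfies item 2 on graphs of maximum degree at most $D$.*

So for these terms, under (S2), Theorem 3.5 holds in polynomial time with $K_i'$ in place of $K_i$. Under edge privacy, terms satisfying (S1) need no extension. Under node privacy, the Appendix also treats $E$, $S$ and dyadic covariates.

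The slope bound can be chosen privately, which gives a guarantee that needs no model.

**Corollary 3.8.** *Let $h\in\{T,U\}$, let $\sigma$ be a sign, and let $\gamma\in(0,1/2)$. There is a polynomial-time $\epsilon$-private mechanism whose error on every graph $x$ is, with probability at least $1-2\gamma$,*
$$O\Big(\frac{\lambda+\mathsf{SL}^\sigma_h(x)}{\epsilon}\,\log\frac{\log n}{\gamma}\Big).$$

Deleting edges never increases a degree or a shared partner count. Therefore $\mathsf{SL}^-_T\le\lambda+2C_{\max}$ and $\mathsf{SL}^-_U\le2d_{\max}$. These are the quantities to which [15] calibrates its noise. Corollary 3.8 attains them with pure privacy, up to a $\log\log n$ factor.

## 4. ERGM PARAMETER ESTIMATION

In this section $\tilde y$ is the output of any version of Algorithm 1, and $K_i$ is the sensitivity bound actually used for coordinate $i$. Thus $\tilde y=f(X)+\xi$ except with probability $2/n$. We measure parameters and statistics in the dual norms
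$$\|u\|=\sum_iK_i|u_i|,\qquad\|t\|_*=\max_i|t_i|/K_i.$$
For $\gamma\in(0,1)$, put $\rho=(q/\epsilon)\log(q/\gamma)$. A union bound gives $\Pr(\|\xi\|_*>\rho)\le\gamma$.

### 4.1 Standard estimation

Standard estimation treats the release as if it were exact:
$$\tilde\theta(\tilde y)\in\arg\max_{\vartheta\in\Theta}\{\vartheta\cdot\tilde y-\psi(\vartheta)\}.$$
We compare it with what the non-private likelihood can resolve.

**Definition 4.1.** The model has *resolution* $(r,\gamma)$ if, for every $\theta\in\Theta$, the following holds with probability at least $1-\gamma$ under $\theta$. Every $\vartheta\in\Theta$ with $\ell_X(\vartheta)\ge\ell_X(\theta)-1$ satisfies $\|\vartheta-\theta\|\le r$.

**Theorem 4.2.** *Suppose the model has resolution $(r,\gamma)$ and $\eta:=r\rho<1$. For every $\theta\in\Theta$, with probability at least $1-2\gamma-2/n$,*
$$\|\tilde\theta-\theta\|\le r\qquad\text{and}\qquad\ell_X(\tilde\theta)\ge\max_{\vartheta\in\Theta}\ell_X(\vartheta)-2\eta.$$

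The second inequality concerns the likelihood of the original graph. When $\eta$ is small, the private estimate fits the confidential data almost as well as the maximum likelihood estimate does.

Resolution is not an extra regularity assumption. It follows from the existence of any accurate estimator.

**Lemma 4.3.** *Suppose some estimator satisfies $\|\hat\theta-\theta\|\le\alpha$ with probability at least $3/4$ at every $\theta\in\Theta$. Let $R=\max_{x,y}\|f(x)-f(y)\|_*$. For every integer $m\ge1$, the model has resolution*
$$\Big(4m\alpha,\ \ (1+8m\alpha R)^q\,e^{1-m^2/8}\Big).$$

### 4.2 Bayesian inference and synthetic graphs

Following [15], we treat the graph as a hidden variable. Let $\kappa$ be the density of $\xi$. For a prior $\pi$ on $\Theta$, their posterior is
$$\pi(d\vartheta|\tilde y)\ \propto\ \pi(d\vartheta)\sum_xp(x|\vartheta)\,\kappa(\tilde y-f(x)).$$
It involves only the original statistics $f$, so the analyst never evaluates the extension $F$.

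The same construction gives a synthetic graph. Put
$$Q_\vartheta(x|y)\ \propto\ p(x|\vartheta)\,\kappa(y-f(x))\,\mathbf 1\{\|y-f(x)\|_*\le\rho\},$$
with $Q_\vartheta$ concentrated on the empty graph if all these weights vanish. Draw $X'$ from $Q_{\tilde\theta}(\cdot|\tilde y)$. This is post-processing, so $X'$ is $\epsilon$-private.

**Theorem 4.4.** *Under the hypotheses of Theorem 4.2:*

1. *for every $\theta\in\Theta$, the law of $X'$ is within total variation $2\eta+3\gamma+2/n$ of $p(\cdot|\theta)$;*
2. *for every prior on $\Theta$, under the joint law of the parameter, graph and noise,*
$$\mathbb E\,\mathrm{TV}\big(\pi(\cdot|X),\pi(\cdot|\tilde y)\big)\le4\eta+6\gamma+2/n.$$

Our main result follows.

**Theorem 4.5 (Lossless private inference).** *Let $q$ be fixed, $|f_i|\le n^{O(1)}$, $1\le K_i\le K$ and $\epsilon\le1$. Suppose some estimator is within $\alpha_n$ of $\theta$ in every coordinate, with probability at least $3/4$, at every $\theta\in\Theta$. If*
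$$\alpha_nK\sqrt{\log n}\,/\,\epsilon\ \longrightarrow\ 0,$$
*then, for a suitable public choice of $\gamma$, the following tend to zero uniformly over $\Theta$ and over priors:*

- *the likelihood deficit $\max_\Theta\ell_X-\ell_X(\tilde\theta)$, in probability;*
- *the total variation between the law of $X'$ and $p(\cdot|\theta)$;*
- *the expected total variation between the private and non-private posteriors.*

*Proof.* Apply Lemma 4.3 with $\alpha=qK\alpha_n$ and $m=\lceil C\sqrt{\log n}\rceil$. Since $\alpha\to0$ and $R\le n^{O(1)}$, a large constant $C$ gives resolution $(r,1/n)$ with $r=o(\epsilon)$. Choose $\gamma\ge1/n$ tending to zero so slowly that $\eta\to0$. Then apply Theorems 4.2 and 4.4. $\square$

Consider a coherent model with $a=\Omega(1)$, $b=O(\log n)$ and background terms of bounded sensitivity. Then $K=O(\log n)$. For fixed $\epsilon$, the condition is $\alpha_n=o(\log^{-3/2}n)$ under edge privacy, and $D\alpha_n=o(\log^{-3/2}n)$ under node privacy.

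Any procedure applied to $X'$ then has the same output law as it has on $X$, up to $o(1)$. It keeps its limiting distribution, coverage and power, whatever these are. In Le Cam's terminology [14], the private and non-private experiments are asymptotically equivalent.

A local version needs no estimator at all. If $\Theta$ has diameter $r$, the model trivially has resolution $(r,\gamma)$ for every $\gamma$. So in the same coherent models, the edge-private release is asymptotically lossless on every parameter set of Euclidean diameter $o(\epsilon/\log n)$.

## 5. LOWER BOUNDS

We now test each part of the guarantee. Throughout, privacy means edge privacy and $n$ is large.

### 5.1 Perturbation error

The logarithm is needed even for independent edges.

**Proposition 5.1.** *Take the single term $f=E\log n$ with $\Theta=[-2,-1]$, a $(1,0)$-coherent model. Fix $\epsilon\le1$.*

1. *At $\theta=-1$, no $\epsilon$-private release of $f$ has error below $(\log n)/(2\epsilon)$ with probability $0.9$.*
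2. *A non-private estimator has error $O(1/\log n)$ with probability $3/4$. Yet every $\epsilon$-private synthetic graph has total variation error at least $c(\epsilon)>0$ at some $\theta\in\Theta$.*

So the rate $o(\log^{-3/2}n)$ cannot be relaxed to $O(1/\log n)$.

For the alternating statistics, the sign condition of Lemma 3.6 is exact when covariates are allowed.

**Theorem 5.2 (Dichotomy).** *Fix $\theta_T$ and $\theta_U$. Consider models with terms $T$, $U$ and a fixed number of background terms, the latter having bounded sensitivity and $O(\log n)$ coefficients.*

1. *If $\theta_U(\theta_T+\theta_U)>0$, all statistics can be released $\epsilon$-privately with Laplace noise of scale $O(\log n/\epsilon)$, with failure probability $1/n$. The time is polynomial if the background terms are polynomial-time computable.*
2. *If $\theta_U(\theta_T+\theta_U)\le0$, there is such a model, whose only background term is a dyadic covariate, in which every $\epsilon$-private release of $U$ errs by at least $n/5$ with probability at least $c/(1+e^\epsilon)$. Here $c>0$ depends only on $\theta_T,\theta_U,\lambda$.*

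### 5.2 Parameter estimation

Without a common sign, even consistency can fail.

**Theorem 5.3.** *There are two monotone statistics, bounded by $O(n^2)$, with the following properties on $\Theta=[1,2]\times[-2,-1]$. A non-private estimator has error $O(\sqrt{\log n}/n)$ with probability $1-o(1)$. Every $\epsilon$-private estimator has, at some $\theta\in\Theta$, error at least $1/6$ with probability at least $1/(1+e^{2\epsilon})-o(1)$.*

## 6. RELATED WORK

The two-step procedure and the hidden-graph posterior are due to Lu and Miklau [15]. Their perturbation step builds on smooth sensitivity [19] and on private bounds for local sensitivity [11]. Later work on private ERGMs uses randomized response [10], restricted sensitivity under a degree bound [7], or degree truncation under node privacy [9]. These works assess the fitted models empirically.

Private estimation with statistical guarantees is known for independent records [21, 17, 1]. It is also known for degree-based models with independent edges [12, 16]. Those analyses rely on independence, which is absent here.

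Lipschitz extensions entered graph privacy through [2, 5, 13], and [5, 13] use linear programs for subgraph counts. Our downward program for subgraph counts is a variant of theirs. Borgs et al. [3] extend a private estimator from a typical set of Erdős–Rényi graphs. Corollary 3.8 uses the selection method of Raskhodnikova and Smith [20]. Brown et al. [4] study monotone statistics of independent samples.

Lemma 3.1 is a counting argument of the same kind as the no-hypercompression inequality of coding theory [8]. Threshold rounding and Hellinger affinity bounds are also standard. We believe the new elements are the derivation of a sensitivity bound from the model's own likelihood, the extensions for $T$ and $U$, and the resulting theorems on inference and its limits.

## 7. CONCLUSION AND FUTURE WORK

In a coherent ERGM, the coefficient of a term limits how sensitive that term can be on typical graphs. This suffices for pure privacy with logarithmic noise, and for asymptotically lossless inference when the parameters can be estimated at a polylogarithmic rate.

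Several limitations remain. The signs must be public, and the noise bound grows as a sensitive coefficient approaches zero. The general mechanism takes exponential time, and we make no running-time claim for fitting or sampling. The region $\theta_T>-\theta_U>0$, which arises in applications, falls on the hard side of Theorem 5.2. Our counterexample there uses a covariate. Whether logarithmic error is possible in that region without covariates is open.

## APPENDIX

**Proof of Theorem 3.7.** Throughout, $z$ ranges over $[0,1]^N$ and $\tau$ is uniform on $(0,1)$.

*Upward extension.* Extend $g$ to real arguments by linear interpolation. Put $c_{ij}(z)=\sum_{v\ne i,j}\min(z_{iv},z_{jv})$, and define
$$\hat U(z)=\sum_{i<j}g(c_{ij}(z)),\qquad\hat T(z)=\sum_{i<j}\min\{\lambda z_{ij},\,g(c_{ij}(z))\}.$$
For a subgraph count, put $\hat h(z)=\sum_M\min_{e\in M}z_e$, summing over the copies $M$ of the pattern in the complete graph. Each $\hat h$ is concave, nondecreasing and equal to $h$ on graphs. Define
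$$F^+(x)=\max_z\Big\{\hat h(z)-K'\sum_{e\notin x}z_e\Big\}.$$
This is a linear program of polynomial size. Changing one pair of $x$ changes the objective by at most $K'$ at each $z$, which gives item 1. Taking $z=x$ gives $F^+\ge h$.

Now assume $\mathsf{SL}^+_h(x)\le K$. Raising $z_e$ to $1$ on the edges of $x$ costs nothing. So it suffices to prove
$$\hat h(z)-h(x)\le K'\|z-x\|_1\qquad\text{for }z\ge x.\tag{1}$$
For a subgraph count, $\hat h(z)=\mathbb E\,h(\{e:z_e\ge\tau\})$, and (1) follows from the slope bound.

For the other two statistics, let $\mathcal P$ be the set of all pairs if $h=U$, and the edge set of $x$ if $h=T$. Concavity gives $g(c)\le g(C)+\beta^C(c-C)$ for an integer $C\le c$. Pairs outside $\mathcal P$ contribute at most $\lambda z_{ij}$. Hence
$$\hat h(z)-h(x)\le\lambda\|z-x\|_1+\sum_v\Gamma_v,\qquad\Gamma_v=\sum_{\substack{ij\in\mathcal P\\ i,j\ne v}}\beta^{C_{ij}(x)}\big(\min(z_{iv},z_{jv})-x_{iv}x_{jv}\big).$$

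Fix $v$, and add a random star to $x$ by setting $y=x\cup\{iv:z_{iv}\ge\tau\}$. A pair $ij$ avoiding $v$ gains at most one shared partner. It does so with probability $\min(z_{iv},z_{jv})-x_{iv}x_{jv}$. If $ij\in\mathcal P$, its contribution to $h$ then rises by $\beta^{C_{ij}(x)}$. No pair's contribution falls, so
$$\Gamma_v\le\mathbb E[h(y)-h(x)]\le K\sum_i(z_{iv}-x_{iv}).$$
Summing over $v$ proves (1) with constant $2K+\lambda\le K'$.

*Downward extension.* Each statistic can be written as
$$h(x)=\sum_sg_s\big(\#\{M\in\mathcal M_s:M\subseteq x\}\big).\tag{2}$$
Here $g_s$ is concave and nondecreasing with $g_s(0)=0$, and each $M$ is a nonempty set of at most $w$ pairs. For $U$, the family of the pair $ij$ consists of the sets $\{iv,jv\}$. For $T$, it consists of the sets $\{ij,iv,jv\}$. In both cases $w=3$ suffices. For a subgraph count, $g_s$ is the identity.

Put $m_M(z)=\max\{0,1-\sum_{e\in M}(1-z_e)\}$ and
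$$\check h(z)=\mathbb E\sum_sg_s\big(\#\{M\in\mathcal M_s:m_M(z)>\tau\}\big).$$
The $s$-th summand weights the $k$-th largest $m_M$ by $g_s(k)-g_s(k-1)$. These weights are nonnegative and nonincreasing. The summand is therefore a nonnegative combination of sums of the $k$ largest values, and each such sum equals $\min_t\{kt+\sum_M(m_M-t)_+\}$. Thus
$$F^-(x)=\min_z\Big\{\check h(z)+K'\sum_{e\in x}(1-z_e)\Big\}$$
is a linear program of polynomial size. As before, its sensitivity is at most $K'$, and $z=x$ gives $F^-\le h$.

Assume $\mathsf{SL}^-_h(x)\le K$, fix $z$, and let $y=\{e\in x:w(1-z_e)<1-\tau\}$. If $M\subseteq y$, then $m_M(z)>\tau$. Hence $\mathbb E\,h(y)\le\check h(z)$. Each edge $e$ is deleted with probability at most $w(1-z_e)$, so
$$\check h(z)\ge\mathbb E\,h(y)\ge h(x)-wK\sum_{e\in x}(1-z_e).$$
Since $K'\ge wK$, we get $F^-(x)=h(x)$.

*Node privacy.* In $F^+$, add the constraints $\sum_jz_{ij}\le D$ for every $i$. Rewiring one node then changes the objective by at most $DK'$. The point $z=x$ remains feasible when $x$ has maximum degree at most $D$, so item 2 persists.

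In $F^-$, minimize also over $u\in[0,1]^n$, and replace the penalty by
$$K'\sum_{ij\in x}(1-z_{ij}-u_i-u_j)_++DK'\sum_iu_i.$$
Setting $u_v=1$ costs at most $DK'$ and removes all dependence on the edges at $v$. This bounds the node sensitivity. When degrees are at most $D$, the new penalty is at least the old one, and it vanishes at $z=x$, $u=0$. So item 2 persists.

Finally, $E$, $S$ and covariate terms with bounded weights are differences of functions of the form (2) with $w=1$ and bounded slopes. The downward construction gives them extensions of node sensitivity $O(D)$. $\square$

**Proof of Corollary 3.8.** We use the generalized exponential mechanism [20, Theorem 1.4]. Given $J$ scores $s_j$ with sensitivities $\Delta_j$, it is $\epsilon$-private. With probability at least $1-\gamma$, it returns $\hat\jmath$ such that $s_{\hat\jmath}\le\min_j\{s_j+4\Delta_j\log(J/\gamma)/\epsilon\}$.

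Apply Theorem 3.7 with $K=1,2,4,\dots$, stopping once $K\ge\mathsf{GS}_h$. This gives $J=O(\log n)$ functions $F_j$ with sensitivities $K'_j$. Select $\hat\jmath$ with budget $\epsilon/2$ from the scores
$$s_j=\sigma F_j(x)+2K_j'\log(1/\gamma)/\epsilon.$$
Release $F_{\hat\jmath}(x)+Lap(2K'_{\hat\jmath}/\epsilon)$. By item 3 of Theorem 3.7, the error is at most $s_{\hat\jmath}-\sigma h(x)$ with probability at least $1-\gamma$. Compare this with the first $j$ whose $K$ is at least $\mathsf{SL}_h^\sigma(x)$, for which $F_j(x)=h(x)$. $\square$

**Proof of Theorem 4.2.** Put $Y=f(X)+\xi$. It equals $\tilde y$ except with probability $2/n$, so it suffices to analyze $\tilde\theta=\tilde\theta(Y)$. This maximizes the concave function $\tilde\ell(\vartheta)=\ell_X(\vartheta)+\vartheta\cdot\xi$. Assume $\|\xi\|_*\le\rho$ and the event in Definition 4.1. Together they have probability at least $1-2\gamma$.

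Suppose $\|\tilde\theta-\theta\|>r$. Since $r<1/\rho$, the segment from $\theta$ to $\tilde\theta$ contains a point $\vartheta$ with $r<\|\vartheta-\theta\|\le1/\rho$. Concavity gives $\tilde\ell(\vartheta)\ge\tilde\ell(\theta)$, and hence $\ell_X(\vartheta)\ge\ell_X(\theta)-1$. This contradicts the resolution event.

A maximizer $\hat\theta$ of $\ell_X$ is also within $r$ of $\theta$. From $\tilde\ell(\tilde\theta)\ge\tilde\ell(\hat\theta)$ we obtain
$$\ell_X(\hat\theta)-\ell_X(\tilde\theta)\le(\tilde\theta-\hat\theta)\cdot\xi\le2r\rho.\qquad\square$$

**Proof of Lemma 4.3.** Let $A(\theta,\theta')=\sum_x\sqrt{p(x|\theta)p(x|\theta')}$. Then
$$-2\log A(\theta,\theta')=\psi(\theta)+\psi(\theta')-2\psi\big(\tfrac{\theta+\theta'}2\big).\tag{3}$$
If $\|\theta-\theta'\|>2\alpha$, the estimator shows that the two laws are at total variation at least $1/2$. Since $A^2\le1-\mathrm{TV}^2$, the quantity (3) is then at least $\log(4/3)>1/4$.

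Let $\|\theta'-\theta\|=r=4m\alpha$. Divide the segment into $2m$ equal steps, and let $\psi_0,\dots,\psi_{2m}$ be the values of $\psi$ at the division points. Points two steps apart are at distance $4\alpha$, so every second difference is at least $1/4$. Hence
$$\psi_0+\psi_{2m}-2\psi_m=\sum_{j=1}^{2m-1}\min(j,2m-j)\,(\psi_{j-1}-2\psi_j+\psi_{j+1})\ge m^2/4.$$
Thus $A(\theta,\theta')\le e^{-m^2/8}$. Markov's inequality, applied to the square root of the likelihood ratio, gives
$$\Pr\nolimits_\theta\big(\ell_X(\theta')\ge\ell_X(\theta)-2\big)\le e^{1-m^2/8}.\tag{4}$$

The gradient of $\ell_x$ at $\vartheta$ is $f(x)-\mathbb E_\vartheta f$, so $\ell_x$ is $R$-Lipschitz. By volume comparison, the set $\{\theta'\in\Theta:\|\theta'-\theta\|=r\}$ contains a $1/R$-net of at most $(1+2rR)^q$ points.

Suppose a point of $\Theta$ farther than $r$ from $\theta$ has log-likelihood at least $\ell_X(\theta)-1$. By concavity, so does a point at distance exactly $r$. Some net point then satisfies the event in (4). A union bound completes the proof. $\square$

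**Proof of Theorem 4.4.** We again work with $Y=f(X)+\xi$. Returning to $\tilde y$ adds at most $2/n$ to each bound.

Fix $\theta$. The conditional law of $X$ given $Y=y$ differs from $Q_\theta(\cdot|y)$ only by truncation. Their total variation is at most $\Pr(\|\xi\|_*>\rho\mid Y=y)$, which has mean at most $\gamma$.

By the proof of Theorem 4.2, $\|\tilde\theta(Y)-\theta\|\le r$ with probability at least $1-2\gamma$. On that event, and on the common support of the two distributions,
$$\frac{Q_{\tilde\theta}(x|y)}{Q_\theta(x|y)}\ \propto\ \exp\big((\tilde\theta-\theta)\cdot(f(x)-y)\big).$$
The exponent lies in $[-\eta,\eta]$. The ratio is therefore at least $e^{-2\eta}$, and the total variation is at most $2\eta$. So the joint laws of $(X,Y)$ and $(X',Y)$ are within $\zeta=2\eta+3\gamma$. This proves item 1.

Now draw $\theta$ from $\pi$. Let $P$ and $P'$ be the laws of $(\theta,X,Y)$ and $(\theta,X',Y)$, so that $\mathrm{TV}(P,P')\le\zeta$. Define $P''$ by drawing $(X,Y)$ as under $P$, and then drawing $\theta$ from $\pi(\cdot|Y)$. The law $P'$ arises in the same way from $(X',Y)$, because $X'$ is generated from $Y$ alone. Hence $\mathrm{TV}(P',P'')\le\zeta$.

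Under $P$, the law of $\theta$ given $(X,Y)$ is $\pi(\cdot|X)$. Therefore
$$\mathbb E\,\mathrm{TV}\big(\pi(\cdot|X),\pi(\cdot|Y)\big)=\mathrm{TV}(P,P'')\le2\zeta.\qquad\square$$

**Proof of Proposition 5.1.** The edges are independent, with odds $n^\theta$.

*Item 1.* Let $\theta=-1$ and $m=\lceil1/\epsilon\rceil$. Form $X^+$ by adding $m$ uniformly random new edges to $X$, when possible. Both graphs are uniform given their edge counts, and the binomial count has variance tending to infinity. So their laws are within $o(1)$ in total variation.

Suppose a private estimate of $E$ is within less than $m/2$ of $E(X)$ with probability $0.9$. The corresponding probability for $X^+$ is at least $0.9-o(1)$. By privacy, the estimate computed from $X$ is within less than $m/2$ of $E(X)+m$ with probability at least $e^{-\epsilon m}(0.9-o(1))$. Since $\epsilon m\le2$, this exceeds $0.1$. The two events for $X$ are disjoint, a contradiction.

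*Item 2.* The mean of $E$ is at least $1/2-o(1)$ throughout $\Theta$. By Chebyshev's inequality, $\max(E,1)$ is within a constant factor of $Nn^\theta$ with probability $3/4$. So $\log(\max(E,1)/N)/\log n$ has error $O(1/\log n)$.

At $\theta=-2$ and $\theta=-2+1/\log n$, the edge counts converge to Poisson laws with means $1/2$ and $e/2$. The total variation between the graph laws therefore tends to some $t>0$. Under a maximal coupling, there is a constant $C$ such that, with probability at least $t/2$, the graphs differ but have at most $C$ edges in total.

Private outputs on graphs at distance at most $C$ have total variation at most $1-e^{-\epsilon C}$. So the two synthetic laws are within $t-(t/2)e^{-\epsilon C}+o(1)$ of each other. One of them is thus at least $(t/4)e^{-\epsilon C}-o(1)$ from its target. $\square$

**Proof of Theorem 5.2.** Item 1 follows from Lemma 3.6 and Theorems 3.5 and 3.7.

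For item 2, put $u=\theta_T+\theta_U$ and $v=\theta_U$, so that $uv\le0$. In $W=\theta_TT+\theta_UU$, the quantity $g(C_{ij})$ has weight $u$ on edges and weight $v$ on non-edges. Constants below depend only on $u,v,\lambda$.

Partition the nodes into one node $o$, a set $J$ of size $\lfloor n/2\rfloor$, and sets $A,B$ such that $u|A|+v|B|=O(1)$. This is possible because $uv\le0$, and we can arrange that $|A|=\Omega(n)$ if $v\ne0$. Let $x_0$ contain all pairs inside $J$, all pairs between $J$ and $A\cup B$, and all pairs between $o$ and $A$. We claim that for every graph $y$, with $d=d(x_0,y)$,
$$|W(y)-W(x_0)|\le C(1+d).\tag{5}$$

Call a pair *changed* if it lies in $x_0\triangle y$. Changed pairs contribute $O(d)$ to the difference. So do the pairs $ow$ for which $w\in A\cup B$ lies in some changed pair.

For every other $w\in A\cup B$, the pair $ow$ has no shared partner in $x_0$. In $y$ it has exactly $k$, where $k$ is the number of neighbors of $o$ in $J$. These pairs contribute
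$$(u|A|+v|B|)\,g(k)+O(d)=O(1+d).$$

Each remaining pair of nonzero weight has at least $c'n$ shared partners in $x_0$, for a constant $c'>0$. Indeed, pairs avoiding $o$ have at least $|J|-2$. Pairs from $o$ to $J$ have $|A|$, and their weight is $v$.

Call a node *heavy* if it lies in more than $c'n/4$ changed pairs. There are at most $8d/(c'n)$ heavy nodes, and they lie in $O(d)$ pairs. A remaining pair with no heavy endpoint keeps at least $c'n/2$ shared partners. Such pairs contribute $O(n^2\beta^{c'n/2})=O(1)$ in total. This proves (5).

Fix a pair $e$ joining $o$ to $J$. Add the dyadic covariate term $\sum_{e'\ne e}(2(x_0)_{e'}-1)x_{e'}$ with coefficient $4\log n$. If $y$ differs from $x_0$ in $d'$ pairs other than $e$, then (5) gives
$$p(y)/p(x_0)\le e^{2C}(e^Cn^{-4})^{d'}.$$
These bounds sum to $O(1)$, so $p(x_0)=\Omega(1)$. By (5) again, $p(x_0\cup\{e\})\ge e^{-2C}p(x_0)$.

Adding $e$ raises $U$ by at least $|A|+|B|\ge n/2-1>2n/5$. Let $\delta_0,\delta_1$ be the probabilities that a private release errs by at least $n/5$ on these two neighboring graphs. Privacy gives $\delta_0+e^\epsilon\delta_1\ge1$. So one of them is at least $1/(1+e^\epsilon)$, and both graphs have probability $\Omega(1)$. $\square$

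**Proof of Theorem 5.3.** Designate $m=\lfloor N/2\rfloor$ pairs as *markers*, with labels $2/m,4/m,\dots,2$. Call the other pairs *free*, and let $s$ be the number of free edges present. Define
$$f(x)=\begin{cases}(-100N,\ 0)&\text{if no marker is present},\\(2ts,\ t^2s)&\text{if exactly one is present, with label }t,\\(4N,\ 100N)&\text{if two or more are present.}\end{cases}$$
Both coordinates are monotone.

Write $\theta=(u,-v)$ with $u,v\in[1,2]$. Graphs in the first and third cases have total weight at most $2^Ne^{-92N}$, while the normalizing constant is at least $1$. So exactly one marker is present with probability $1-o(1)$.

Given its label $t$, the free edges are independent with log-odds
$$\phi(t)=2ut-vt^2=\mu-v(t-t^*)^2,\qquad t^*=u/v\in[\tfrac12,2],\quad\mu=u^2/v\in[\tfrac12,4].$$
The label $t$ has probability proportional to $(1+e^{\phi(t)})^{N-m}$. Some label is within $1/m$ of $t^*$.

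Put $\delta^2=16\log N/N$. The function $\log(1+e^\phi)$ is increasing, with derivative at least $1/2$ for $\phi\ge0$. So each label with $|t-t^*|\ge\delta$ has probability at most
$$\exp\big(-(N-m)(\delta^2-2/m^2)/2\big)=O(N^{-4}).$$
With probability $1-o(1)$, the label therefore estimates $t^*$ within $\delta$, and the empirical log-odds of the free edges estimate $\mu$ within $O(\delta)$. Since $u=\mu/t^*$ and $v=\mu/(t^*)^2$, this gives the non-private estimator.

Now compare $(u,v)=(1,1)$ with $(u,v)=(4/3,16/9)$. Both have $\mu=1$. Under each, the law of the free edges is within total variation $O(\sqrt N\delta^2)+o(1)=o(1)$ of independent edges with log-odds $1$. So the two graphs can be coupled to differ only in the position of the marker, with probability $1-o(1)$. They are then at distance at most $2$.

Let $\delta_0,\delta_1$ be the probabilities that a private estimate of $u$ errs by at least $1/6$ at the two parameters. The two values of $u$ differ by $1/3$, so privacy gives $\delta_0+e^{2\epsilon}\delta_1\ge1-o(1)$. The theorem follows. $\square$
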